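# Exponential Reach, Polynomial Loss: Indirect Routing over Static Circuit Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

In a circuit switch with reconfiguration delay, indirect routing lets each of $n$ ports reach all the others with only $\log_2 n$ configurations. We determine how much throughput this connectivity guarantees when the schedule is fixed before the traffic is known. Let $n$ be a power of two, let traffic be divisible, and allow $\log_2 n+j$ configurations, where $0\le j\le\log_2 n$. The best worst-case delivered fraction, relative to the duty cycle of the switch, is
$$n^{-1/(2^j+1)}$$
up to a factor $O(\log^2 n)$. The impossibility bound holds for all matchings, all durations and all centralized routing policies. The construction that meets it uses only local queue information. Any constant number of extra configurations therefore leaves a polynomial loss. We also show that $\Theta(\log\log n)$ extra configurations are necessary and sufficient for relative throughput of order $1/\log n$.

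## 1. Introduction

Data centers can obtain bandwidth cheaply by pairing a packet switch with a much faster circuit switch. The circuit switch connects ports according to a matching, and it stops transmitting whenever the matching changes. When this pause is long, only a few matchings fit in a scheduling window.

Bojja Venkatakrishnan, Alizadeh and Viswanath [1] observed that *indirect routing* changes what a few matchings can do. If ports relay each other's packets, then $k$ matchings can connect a port to $2^k-1$ others, so $\log_2 n$ matchings connect all pairs. They distinguished this effect from Valiant load balancing, which on the hypercube takes $2\log_2 n$ matchings. They also gave an algorithm, Eclipse++, for routing over a given schedule. Their closing remarks propose studying static schedules together with distributed routing.

This leaves a basic question. Can a static schedule turn exponential connectivity into throughput, and if so, how many matchings does it need?

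### 1.1 Our Contributions

Our main result is an impossibility bound for every static schedule. For fixed $j$, every schedule of $\log_2 n+j$ matchings has a feasible demand of which it delivers only an $O(n^{-1/(2^j+1)})$ fraction. The proof exhibits a cut, so no improvement to Eclipse++ can avoid it. The bound extends to sparse traffic, even when the schedule is tailored to the pairs that may communicate.

Next, for divisible traffic and $n$ a power of two, we show that the exponent is exact. The best schedules have exponents $1/2,1/3,1/5,1/9,\dots$ as matchings are added one at a time. A policy in which each port sees only its own queues achieves them. In the same setting, throughput of order $1/\log n$ relative to the duty cycle needs $\log_2\log_2 n-O(1)$ extra matchings. With $O(\log\log n)$ extra matchings, a local policy reaches $(2-o(1))/\log_2 n$, which is asymptotically optimal for schedules this short.

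Section 2 gives the model and related work. Section 3 presents the impossibility bound and Section 4 the constructions. Section 5 compares them, and Section 6 concludes. The proofs of the theorems are in the Appendix.

## 2. System Model

We use the indirect routing model of [1]. Logarithms are base 2, and $m=\log n$.

### 2.1 Hybrid Switch Model

A *schedule* $S$ is a sequence of $k$ rounds $(\alpha_1,P_1),\dots,(\alpha_k,P_k)$. Each $P_\tau$ is a permutation of the $n$ ports and $\alpha_\tau\ge0$ is its duration. With window $W$ and reconfiguration delay $\delta$, we require
$$\sum_\tau\alpha_\tau\le\rho W,\qquad \rho:=1-k\delta/W>0 .$$
We call $\rho$ the *duty cycle*. The *circuit* $(v,\tau)$ joins $v$ to $P_\tau(v)$ in round $\tau$ and has capacity $\alpha_\tau$. Buffers are unbounded.

In each round a packet either waits or *hops* along the circuit leaving its current port. A *route* is a source together with a sequence of $k$ such choices. It is a route of the pair $(s,t)$ if it starts at $s$ and ends at $t$. Two facts follow at once:

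- Each source has exactly $2^k$ routes.
- The routes through a given circuit of round $\tau$ have at most $2^{\tau-1}$ distinct sources and at most $2^{k-\tau}$ distinct destinations.

### 2.2 Traffic Demand

A demand $T\ge0$ is *feasible* if its row and column sums are at most $W$. A routing assigns nonnegative flow to routes. It respects circuit capacities and gives each pair $(s,t)$ at most $T(s,t)$. Let $\mathrm{thr}(S,T)$ be the largest total flow. Traffic left to the packet switch counts as undelivered.

### 2.3 The Scheduling Problem

The evaluation in [1] measures the fraction of traffic that the circuit switch delivers. We study the worst case of this fraction:
$$g(S)=\inf_{T\ne0\text{ feasible}}\frac{\mathrm{thr}(S,T)}{\|T\|_1},\qquad g^*(n,k)=\sup_{S\text{ with }k\text{ rounds}}g(S).$$
The schedule is *static*: it is chosen before $T$. The routing may depend on all of $T$.

**Remark 1.** Our constructions use divisible traffic, while the impossibility bound holds with or without integrality. Its hard demands have entries $0$ and $W$. The entry bound $T(s,t)\le\epsilon W$ of [1] can be met by scaling them, which weakens the result by a factor $1/\epsilon$. The bound does not apply to schedules recomputed for each $T$.

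### 2.4 Related Work

For schedules computed from the demand, Schwartz, Singh and Yazdanbod [2] extend the direct routing guarantee of [1] to all inputs. Gupta, Curran and Zhan [3] treat multi-hop traffic.

Static schedules are studied under the name of oblivious reconfigurable networks. Amir et al. [4] determine the tradeoff between latency and guaranteed throughput for oblivious routing. Wilson et al. [5] improve on Valiant load balancing [6] by using randomized schedules and a short spraying phase. These works mainly concern constant throughput, which takes polynomially many time slots. Near $k=\log n$, the hop counting used there limits throughput only to $O(1/\log n)$.

The closest impossibility results restrict the number of paths per pair. With one path, a bounded-degree network has a permutation with congestion $\Omega(\sqrt n)$ [7, 8]. Our case $j=0$ is essentially this theorem. With $d$ paths and adaptive rates, Zuzic, Haeupler and Roeyskoe [9] obtain competitive ratio $n^{O(1/d)}$ for small $d$. They prove a lower bound of about $n^{1/(2d)}/d$ on specially built graphs. Our bound has the larger exponent $1/(d+1)$ for $d\ge2$, and it holds for *every* schedule with $d$ routes per pair on average. We know of no earlier polynomial bound for arbitrary schedules with even one extra round.

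Several tools are borrowed. Our second moment calculation resembles the one for spread measures in [10]. Extra randomizing stages [11] and random wiring [12] are established ideas in multistage networks. Discarding all traffic on an overloaded link follows the deletion process of [9]. That paper samples paths independently for each pair, which is not possible here because a few permutations determine all routes. Combining an expander with hashing, as in Theorem 3, is familiar from randomness extraction [13].

## 3. Limits of Indirect Routing

### 3.1 Intuition

Suppose every pair has $d=2^k/n$ routes, where $d$ is a constant. We look for a small set $H$ of circuits that meets *all* routes of many pairs. These pairs must have distinct sources and distinct destinations, so that together they form a feasible demand.

A random set of density about $1/q$ cuts a pair with probability about $q^{-d}$. The difficulty is that the cut pairs may crowd into a few rows and columns. An early circuit serves few sources and many destinations, while a late circuit does the opposite.

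We avoid this by cutting different routes of a pair at different times. Put $q=n^{1/(d+1)}$, and require the $i$th route to meet $H$ near round $i\log q$.

Consider two pairs with the same source, and suppose their last shared cutting point is the $i$th. They share at most $i$ cutting points, which raises the chance that both are cut by a factor of at most about $q^i$. But a circuit this late leads to only about a $q^{-i}$ fraction of the destinations. The two factors cancel. The same argument, run backwards in time, handles pairs with the same destination. The $d$ cutting times divide the schedule into $d+1$ equal parts, which explains the exponent.

### 3.2 Throughput Bound

Call a set $G$ of pairs *$\Delta$-regular* if every port is the source of exactly $\Delta$ pairs and the destination of exactly $\Delta$ pairs. The set of all pairs has $\Delta=n$.

**Theorem 1.** *Let $G$ be $\Delta$-regular, let $S$ be any schedule with $k$ rounds, and put $d=2^k/\Delta$. Let $r$ be an integer with $1\le d\le r\le(\log\Delta)/50$. Then there is a nonzero partial permutation matrix $M$, supported on $G$, such that $T=WM$ satisfies*
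$$\frac{\mathrm{thr}(S,T)}{\|T\|_1}\le 2^{28}\rho\,\frac{\Delta^{-1/(r+1)}}{r+1-d}.$$
*The matrix $M$ has at least $\frac{r+1-d}{64(r+1)}\,n$ nonzero entries.*

For integer $d$, the choice $r=d$ gives the best exponent. The choice $r=2d$ is stronger when $d$ is close to $\log n$.

A separate limit comes from counting hops. We record this standard argument for comparison.

**Proposition 1.** *If $m\le k\le(1+o(1))m$ as $n\to\infty$, then $g^*(n,k)\le(2+o(1))\rho/m$.*

## 4. Static Schedules with Local Routing

In this section $n=2^m$ for an integer $m\ge2$, and $k=m+j$.

### 4.1 Algorithm

Every round has duration $\alpha=\rho W/k$. The ports receive *addresses* in $\{0,1\}^m$ through a uniformly random bijection. The first $j$ rounds are *spraying rounds*, whose permutations do not depend on the addresses. Round $j+\tau$, called *step $\tau$*, joins ports whose addresses differ exactly in bit $\tau$.

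> **Algorithm 1: local routing at a port**
>
> 1. Admit a fixed fraction of each of the port's demands.
> 2. In each spraying round, send half of every flow currently held.
> 3. In step $\tau=1,\dots,m$, consider the held traffic whose destination differs from this port in bit $\tau$. If it totals at most $\alpha$, send it. Otherwise apply an overflow rule:
>    - *(all)* hand all of it to the packet switch; or
>    - *(excess)* send $\alpha$ of it and hand the rest to the packet switch.

The policy needs no control messages. Its work per round is linear in the number of flows held. The addresses are drawn once, and the guarantees below then hold for all demands simultaneously, including demands chosen with knowledge of the schedule.

### 4.2 Throughput Guarantee

For the first construction, divide the ports into fixed groups of size $d=2^j$. The spraying rounds run through the $j$ dimensions of a hypercube inside each group. Each pair then has exactly $d$ routes, one through each member of its source's group.

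**Theorem 2.** *Let $0\le j\le m$ and $d=2^j$, and let $u$ be an integer with $d/2\le u\le d$. With probability at least $2/3$ over the addresses, Algorithm 1 with rule (all) and a suitable admission fraction delivers at least the fraction*
$$2^{-13}\,\frac{\rho}{k}\cdot\frac{d+1-u}{d}\cdot\frac1{n^{1/(u+1)}+\log m}$$
*of every feasible demand.*

The second construction sprays along an expander. It uses more rounds and meets Proposition 1.

**Theorem 3.** *For all large $m$ there is a schedule with $k=m+O(\log m)$ rounds on which Algorithm 1, with rule (excess) and full admission, delivers at least a $1-1/m$ fraction of every demand whose row and column sums are at most $2\alpha$. With admission fraction $2\alpha/W$, it therefore delivers at least a fraction*
$$\frac{2\rho}{k}\Big(1-\frac1m\Big)=(2-o(1))\frac{\rho}{m}$$
*of every feasible demand.*

## 5. Evaluation

We compare the bounds analytically. The constants have not been optimized, and the conclusions are asymptotic.

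**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $n=2^m$ with integer $m\ge4$ and $0\le j\le m$,*
$$\frac{c\rho}{m^2}\,n^{-1/(2^j+1)}\le g^*(n,m+j)\le C\rho\,n^{-1/(2^j+1)}.$$

*Proof.* Put $d=2^j$ and $q=n^{1/(d+1)}$. If $d\le m/50$, the upper bound is Theorem 1 with $r=d$. Otherwise $q\le2^{50}$, and it suffices to note that $g^*\le\rho$, as a single demand of size $W$ between distinct ports shows.

If $q\ge\log m$, then $d\le m$, and Theorem 2 with $u=d$ gives the lower bound. Otherwise $d\ge2$, and we take $u=d/2$. Then $n^{1/(u+1)}\le q^2\le\log^2m$, so Theorem 2 gives $\Omega(\rho/(m\log^2m))$, which suffices. ∎

To locate the threshold for throughput of order $\rho/m$, put $x=m/(2d+1)$. When $d\le m/100$, Theorem 1 with $r=2d$ gives
$$g^*(n,m+j)\le 2^{29}\,\frac{\rho}{m}\,x\,2^{-x}.$$
Hence $g^*=\Omega(\rho/m)$ forces $d=\Omega(m)$, that is, $j\ge\log m-O(1)$. The table collects these results. Its third row is Theorem 2 with $u=d/2$.

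| Extra rounds $j$ | $g^*/\rho$ |
|---|---|
| fixed | $n^{-1/(2^j+1)+o(1)}$ |
| $\log\log n-\omega(1)$ | $o(1/\log n)$ |
| $\lceil\log\log n\rceil$ | $\Omega\big(1/(\log n\,\log\log n)\big)$ |
| $O(\log\log n)$, as in Theorem 3 | $(2+o(1))/\log n$ |

For comparison, Valiant load balancing over two sweeps of the hypercube carries $2\alpha$ per port and uses $2m$ rounds. Theorem 3 carries almost the same load with asymptotically half as many rounds. It does so by leaving a vanishing fraction of the admitted traffic to the packet switch.

## 6. Final Remarks

For static schedules, the exponential connectivity found in [1] does not by itself guarantee good throughput. With $\log n+O(1)$ rounds the worst-case loss is polynomial, whatever the routing algorithm. About $\log\log n$ further rounds remove this loss, and local routing achieves the optimal exponent throughout.

Two gaps remain. We have not determined the logarithmic factor in Corollary 1. We also do not know whether $\log\log n+O(1)$ extra rounds suffice for throughput $\Omega(\rho/\log n)$. Our construction at that length falls short by a factor $O(\log\log n)$.

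## References

[1] S. Bojja Venkatakrishnan, M. Alizadeh, P. Viswanath. Costly circuits, submodular schedules: Hybrid switch scheduling for data centers. arXiv:1512.01271, 2015.

[2] R. Schwartz, M. Singh, S. Yazdanbod. Online and offline greedy algorithms for routing with switching costs. arXiv:1905.02800, 2019.

[3] H. Gupta, M. Curran, C. Zhan. Near-optimal multihop scheduling in general circuit-switched networks. CoNEXT, 2020.

[4] D. Amir, T. Wilson, V. Shrivastav, H. Weatherspoon, R. Kleinberg, R. Agarwal. Optimal oblivious reconfigurable networks. STOC, 2022.

[5] T. Wilson, D. Amir, N. Saran, R. Kleinberg, V. Shrivastav, H. Weatherspoon. Breaking the VLB barrier for oblivious reconfigurable networks. arXiv:2308.14837, 2023.

[6] L. Valiant, G. Brebner. Universal schemes for parallel communication. STOC, 1981.

[7] A. Borodin, J. Hopcroft. Routing, merging, and sorting on parallel models of computation. *J. Comput. Syst. Sci.* 30, 1985.

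[8] C. Kaklamanis, D. Krizanc, T. Tsantilas. Tight bounds for oblivious routing in the hypercube. *Math. Systems Theory* 24, 1991.

[9] G. Zuzic, B. Haeupler, A. Roeyskoe. Sparse semi-oblivious routing: Few random paths suffice. arXiv:2301.06647, 2023.

[10] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[11] E. Upfal, S. Felperin, M. Snir. Randomized routing with shorter paths. *IEEE Trans. Parallel Distrib. Syst.* 7, 1996.

[12] B. Maggs. Randomly wired multistage networks. *Statist. Sci.* 8, 1993.

[13] O. Goldreich, A. Wigderson. Tiny families of functions with random properties. *Random Struct. Algorithms* 11, 1997.

[14] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[15] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

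[16] D. Dubhashi, D. Ranjan. Balls and bins: A study in negative dependence. *Random Struct. Algorithms* 13, 1998.

## Appendix A. Limits of Indirect Routing: Proofs

### A.1 Proof of Theorem 1

We use Harris's inequality [14]: increasing events $A,B$ determined by independent bits satisfy $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$.

**Parameters.** Set
$$\ell=\Big\lfloor\frac{k-20r}{r+1}\Big\rfloor,\qquad\theta=2^{1-\ell},\qquad p=\frac{\theta}{2r},\qquad\beta=\frac{r+1-d}{r+1}\ge\frac1{r+1}.$$
Since $k\ge\log\Delta\ge50r$, we have $\ell\ge5$. Also $\ell\ge k/(r+1)-21$, so
$$\theta\le2^{22}\Delta^{-1/(r+1)}.\tag{1}$$
For $1\le i\le r$, let $I_i=\{2r+i\ell+1,\dots,18r+i\ell\}$. These intervals have $16r$ rounds each and may overlap. Every $\tau\in I_i$ satisfies
$$2r+i\ell<\tau\le k-2r-(r+1-i)\ell.\tag{2}$$

**Candidate pairs.** A source has $d\Delta$ routes, so at most $d\Delta/(r+1)$ of its pairs have more than $r$ routes. At least $\beta\Delta$ of its pairs in $G$ therefore have at most $r$ routes.

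Call a route *lazy* if it makes fewer than $4r$ hops in some $I_i$. By Hoeffding's inequality, the number of lazy routes from a source is at most
$$re^{-2r}2^k\le r^2e^{-2r}\Delta\le\frac{\Delta}{2(r+1)}\le\frac{\beta\Delta}2 .$$
Here we used $e^{2r}\ge2r^2(r+1)$ for $r\ge1$.

Let $\mathcal E$ be the set of pairs in $G$ with at most $r$ routes, none of them lazy. Pairs with no route are included. Then $|\mathcal E|\ge\beta n\Delta/2$.

For $e\in\mathcal E$, number its routes $1,\dots,r_e$. Let $Z_{e,i}$ be the set of circuits that route $i$ uses during $I_i$, and let $Z_e=\bigcup_iZ_{e,i}$. Then $|Z_{e,i}|\ge4r$, and $Z_e$ contains at most $r$ circuits of any one round.

**A random cut.** Put each circuit in $H$ independently with probability $p$. For each $e$ and $i\le r_e$,
$$\Pr(H\cap Z_{e,i}\ne\emptyset)\ge1-e^{-2\theta}\ge\theta .$$
Let $A_e$ be the event that $H$ meets $Z_{e,i}$ for every $i\le r_e$. On this event, every route of $e$ uses a circuit of $H$. Define
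$$y_e=\frac{\mathbf 1[A_e]}{\Delta\Pr(A_e)},$$
so that $\mathbb E\,y_e=1/\Delta$.

**Lemma 1.** *Fix $e\in\mathcal E$. The sum of $\mathbb E[y_ey_f]$ over all $f\in\mathcal E$ with the same source as $e$, including $f=e$, is at most $2/\Delta$. The same holds with destination in place of source.*

*Proof.* Let $J=\{i\le r_f:Z_{f,i}\cap Z_e\ne\emptyset\}$. Let $B$ be the event that $H$ meets $Z_{f,i}$ for every $i\le r_f$ outside $J$. The events $B$ and $A_e$ depend on disjoint sets of circuits, and $A_f\subseteq B$. Hence $\Pr(A_e\cap A_f)\le\Pr(A_e)\Pr(B)$. Harris's inequality gives $\Pr(A_f)\ge\theta^{|J|}\Pr(B)$. Thus
$$\mathbb E[y_ey_f]\le\Delta^{-2}\theta^{-|J|}.\tag{3}$$
We also have $r2^{k-2r}\le r^24^{-r}\Delta\le\Delta$.

Suppose $f$ has the same source as $e$, and $\max J=i$. Then $|J|\le i$, and the destination of $f$ is reachable from a circuit of $Z_e$ in a round of $I_i$. By (2), the number of such $f$ is at most
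$$\sum_{\tau\in I_i}r2^{k-\tau}\le r2^{k-2r-i\ell}\le\Delta2^{-i\ell}.$$

Suppose instead that $f$ has the same destination as $e$, and $\min J=r+1-i$. Again $|J|\le i$. The source of $f$ reaches a circuit of $Z_e$ in a round of $I_{r+1-i}$. By (2), the number of such $f$ is at most
$$\sum_{\tau\in I_{r+1-i}}r2^{\tau-1}\le r2^{k-2r-i\ell}\le\Delta2^{-i\ell}.$$

In either case, at most $\Delta$ pairs $f$ have $J=\emptyset$. By (3) and $\theta2^\ell=2$, each of the two sums is at most
$$\Delta^{-2}\Big(\Delta+\sum_{i\ge1}\Delta\,(\theta2^{\ell})^{-i}\Big)=\frac2\Delta .\qquad∎$$

**Extracting a matching.** Let $R_s$ and $R'_t$ be the row and column sums of $y$. Put $\mu=|\mathcal E|/\Delta\ge\beta n/2$. Then $\mathbb E\sum_ey_e=\mu$, and Lemma 1 gives
$$\mathbb E\sum_sR_s^2\le2\mu,\qquad\mathbb E\sum_t(R'_t)^2\le2\mu .$$
Delete all rows and columns of $y$ whose sum exceeds 8, and divide what remains by 8. The result is a fractional matching on the pairs for which $A_e$ occurs. Its weight is at least
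$$\frac18\Big(\sum_ey_e-\frac18\sum_sR_s^2-\frac18\sum_t(R'_t)^2\Big).$$
Let $\nu(H)$ be the largest size of a matching among those pairs. The bipartite matching polytope is integral, so
$$\mathbb E\,\nu(H)\ge\mu/16\ge\beta n/32.$$

The total capacity $\mathrm{cap}(H)$ has expectation at most $pn\rho W$. Some $H$ therefore satisfies
$$\nu(H)-\frac{\beta}{64p\rho W}\,\mathrm{cap}(H)\ge\frac{\beta n}{64}.$$
Let $M$ be a maximum matching for this $H$. It has at least $\beta n/64$ pairs, and all flow between these pairs crosses $H$. Consequently
$$\frac{\mathrm{thr}(S,WM)}{\|WM\|_1}\le\frac{\mathrm{cap}(H)}{W\nu(H)}\le\frac{64p\rho}{\beta}\le\frac{64\rho\,\theta}{r+1-d}.$$
Substituting (1) proves the theorem. ∎

### A.2 Proof of Proposition 1

Fix $0<\varepsilon<1/2$, and call a route *short* if it has at most $(1/2-\varepsilon)k$ hops. For large $n$, each source has at most $2^ke^{-2\varepsilon^2k}\le n^{1-\varepsilon^2}$ short routes.

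The $n-1$ nontrivial cyclic shifts partition the pairs of distinct ports. Some shift $M$ therefore contains at most $2n^{1-\varepsilon^2}$ pairs that have a short route. Take $T=WM$.

Each pair with a short route receives at most $\rho W$, which bounds the capacity leaving its source. Every other unit of flow consumes more than $(1/2-\varepsilon)k$ units of the total capacity, which is at most $n\rho W$. Hence
$$g(S)\le2\rho n^{-\varepsilon^2}+\frac{\rho}{(1/2-\varepsilon)k}.$$
Since $\varepsilon$ is arbitrary, the proposition follows. ∎

## Appendix B. Local Routing: Proofs

We write $x_{\le\tau}$ for the first $\tau$ bits of an address and $x_{>\tau}$ for the rest. Destinations are identified with their addresses. Traffic for $t$ that is at address $x$ after spraying is at address $t_{\le\tau}x_{>\tau}$ after step $\tau$, unless it has been discarded.

### B.1 Proof of Theorem 2

A *cell* is an element $(\tau,v)$ of $\{1,\dots,m\}\times\{0,1\}^m$. A route *visits* this cell if it is at address $v$ after step $\tau$. Set
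$$q=n^{1/(u+1)},\qquad p=\frac{2^{-10}}{q+\log m},\qquad\lambda=\frac4p.$$

**Lemma 2.** *With probability at least $2/3$, the following holds for every set $H$ of cells. The pairs with at least $u$ routes visiting $H$ can be covered by at most $\lambda|H|/2$ rows and columns in total.*

*Proof.* For a destination $t$, define
$$X_t=\{x:\ (\tau,\ t_{\le\tau}x_{>\tau})\in H\text{ for some }\tau\}.$$
The number of routes of $(s,t)$ that visit $H$ is the number of members of the group of $s$ with addresses in $X_t$.

Each cell accounts for $2^\tau2^{m-\tau}=n$ pairs $(x,t)$, so $\sum_t|X_t|\le n|H|$. Call $t$ *heavy* if $|X_t|>pn$. There are at most $|H|/p$ heavy destinations.

Call a group *blocked* if at least $u$ of its members have addresses in $X_t$ for some non-heavy $t$. Suppose at most $|H|/(pd)$ groups are blocked. Then their rows and the heavy columns form a cover of size at most $2|H|/p=\lambda|H|/2$, as required.

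So if the lemma's property fails, some $H$ blocks $b>|H|/(pd)$ groups. Put $N=bd\le n$ and $h=\lfloor pN\rfloor$, so that $1\le|H|\le h$. We bound the probability of this for each $b\ge1$.

*Describing a failure.* The set $X_t$ depends only on which strings $v_{\le\tau}$, for $(\tau,v)\in H$, are prefixes of $t$. The longest of these prefixes determines the others. There are thus at most $h$ distinct nonempty sets $X_t$. We may therefore choose non-heavy destinations $t_1,\dots,t_b$ that witness the blocked groups and take at most $h$ distinct values. Record the following data.

1. **The blocked groups**, indexed in a fixed order. There are $\binom{n/d}{b}\le(en/N)^b$ choices.

2. **The lengths $L(i,i')$ of the longest common prefixes of $t_i$ and $t_{i'}$.** List the distinct destinations lexicographically, and repeat the last until the list has length $h$. The common prefix length of any two entries is the minimum of the consecutive common prefix lengths between them. Those consecutive lengths, with the position of each $t_i$ in the list, determine $L$. There are at most $(m+1)^hh^b$ choices.

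3. **Names for the relevant cells.** Consider the $N$ paths that lead, after spraying, from the members of group $i$ to $t_i$, for $1\le i\le b$. For each cell of $H$ visited by one of these paths, record one *name* $(w,\tau)$. Here $w$ is a port whose path visits the cell, and $\tau$ is the step. The names form a subset of size at most $pN$ of a set of size $Nm$. There are at most $(em/p)^{pN}$ choices.

4. **A selection of $u$ members of each group $i$ with addresses in $X_{t_i}$.** There are at most $2^N$ choices.

Given such a record, let $X'_i$ be the set of addresses $x$ with the following property. For some name $(w,\tau)$ with $w$ in group $i'$, we have $L(i,i')\ge\tau$, and $x$ agrees with the address of $w$ after bit $\tau$.

For a record arising from a failure, $X'_i$ consists exactly of the addresses whose path to $t_i$ visits a named cell. In particular $X'_i\subseteq X_{t_i}$. Every cell of $H$ on the path of a selected member is named. It follows that for every $i$,
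$$|X'_i|\le pn,\quad\text{and the selected members of group }i\text{ have addresses in }X'_i.\tag{4}$$

*Probability of a fixed record.* Reveal the addresses of the at most $pN$ ports that occur in names. This determines every $X'_i$. If one of these sets has more than $pn$ elements, then (4) fails.

Otherwise, let $z\ge bu-pN$ be the number of selected members not yet revealed. Their addresses form a uniform injection into the $n'\ge n/2$ unused addresses. Since $n'(n'-1)\cdots(n'-z+1)\ge(n'/e)^z$, the conditional probability of (4) is at most
$$\frac{(pn)^z}{(n'/e)^z}\le(2ep)^z\le(2ep)^{bu-pN}.$$

*Union bound.* Multiply this by the number of records, and use $h\le pN$ and $N=bd$. The failure probability for this $b$ is at most
$$\left[\,enp\cdot2^d\cdot(2ep)^u\cdot\Big(\frac{m(m+1)}{2p^2}\Big)^{pd}\,\right]^b.$$
Our choice of $p$ gives $m^{2p}\le2$ and $p^{-2p}\le2$, so the last factor in the bracket is at most $4^d$. Since $d\le2u$ and $n=q^{u+1}$, the bracket is at most
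$$enp\,(128ep)^u\le(128e\,pq)^{u+1}\le(e/8)^2<1/4 .$$
Finally, $\sum_{b\ge1}4^{-b}=1/3$. ∎

Now fix addresses for which the property in Lemma 2 holds. Admit the fraction $\alpha/(\lambda W)$ of every demand, and measure traffic in units of $\alpha/\lambda$. The admitted matrix $U$ has row and column sums at most 1, and each circuit has capacity $\lambda$.

Each spraying round averages the holdings of two ports, so no port holds more than 1 and no spraying circuit overflows. After spraying, every member of the group of $s$ holds $U(s,t)/d$ of the flow $(s,t)$.

Whenever a circuit into address $v$ overflows in step $\tau$, put $(\tau,v)$ in $H$. Each overflow discards more than $\lambda$ units, so $|H|\le\|U\|_1/\lambda$. By Lemma 2, the pairs with at least $u$ routes visiting $H$ have total admitted demand at most $\lambda|H|/2\le\|U\|_1/2$.

Every other pair has at least $d+1-u$ routes that avoid $H$, and all traffic on those routes arrives. The delivered fraction of the original demand is therefore at least
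$$\frac{\alpha}{\lambda W}\cdot\frac12\cdot\frac{d+1-u}{d}.$$
Substituting $\alpha=\rho W/k$ and $\lambda=2^{12}(q+\log m)$ proves the theorem. ∎

### B.2 Proof of Theorem 3

We use two standard facts.

- There are absolute constants $D$ and $\gamma>0$ such that, for every large $n$, some $D$-regular undirected multigraph on $n$ vertices has normalized second eigenvalue at most $1-\gamma$ [15].
- Let $R$ be a uniformly random subset of a given size, let $\psi\ge0$, and write $\psi(R)=\sum_{x\in R}\psi(x)$. Then $\psi(R)$ exceeds its mean by $y$ with probability at most $\exp(-2y^2/\|\psi\|_2^2)$, and the same bound holds for the lower tail. This is Hoeffding's inequality for negatively associated variables [16].

**Spraying.** Write the expander's adjacency matrix as a sum of permutation matrices $\Pi_1,\dots,\Pi_D$. A spraying round with permutation $\Pi_i$ maps a vector of holdings $f$ to $(f+\Pi_if)/2$.

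Let $f_0$ be a unit vector orthogonal to $\mathbf 1$. Put $f_i=(f_{i-1}+\Pi_if_{i-1})/2$ and $\eta=(1-\|f_D\|_2^2)^{1/2}$. The parallelogram law gives
$$\|f_{i-1}\|_2^2-\|f_i\|_2^2=\|f_i-f_{i-1}\|_2^2 ,$$
so $\|f_i-f_{i-1}\|_2\le\eta$ for each $i$. Hence
$$\|f_0-\Pi_if_0\|_2\le2\|f_0-f_{i-1}\|_2+2\|f_i-f_{i-1}\|_2\le2D\eta .$$
The spectral gap now gives $\gamma\le\frac1D\sum_i\langle f_0,f_0-\Pi_if_0\rangle\le2D\eta$.

So these $D$ rounds contract every vector orthogonal to $\mathbf 1$ by a fixed factor less than 1. Repeat them $O(\log m)$ times. The whole spraying phase then acts as a doubly stochastic matrix $Q$ with
$$\|Qf\|_2\le m^{-3}\|f\|_2\qquad\text{for all }f\perp\mathbf 1.\tag{5}$$

**Balance.** For step $\tau$, put $K=n/2^\tau$. Divide the ports into $2K$ *buckets* according to the last $m-\tau+1$ bits of their addresses. Each bucket has $n/(2K)$ ports. We claim that, with probability $1-o(1)$, for every $\tau$ and every $f\in[0,1]^n$ with $\|f\|_1\le K$,
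$$\sum_{\text{buckets }B}\Big((Qf)(B)-\frac12\Big)_+\le\frac{\|f\|_1}{m^2}.\tag{6}$$

The left side minus the right side is convex on this polytope, whose vertices are indicator vectors. It therefore suffices to take $f=\mathbf 1_A$ with $1\le z:=|A|\le K$. Put $\phi=Qf-(z/n)\mathbf 1$. Its entries sum to zero, and (5) gives $\|\phi\|_2^2\le z/m^6$.

Every bucket satisfies $(Qf)(B)\le1/2+\phi(B)$. Fewer than $2z$ buckets have $(Qf)(B)>1/2$. So if (6) fails, some union $R$ of at most $2z$ buckets has $\phi(R)>z/m^2$.

Fix $A$ and the address suffixes that define these buckets. Then $R$ is a uniformly random set of ports of a fixed size, and $\mathbb E\,\phi(R)=0$. Apply the tail bound to the positive and negative parts of $\phi$, each with $y=z/(2m^2)$. This gives
$$\Pr\big(\phi(R)>z/m^2\big)\le2e^{-zm^2/2}.$$
There are $m$ choices of $\tau$, at most $n^z$ choices of $A$, and at most $(n+1)^{2z}$ choices of buckets. The total failure probability is at most
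$$2m\sum_{z\ge1}\big(n(n+1)^2e^{-m^2/2}\big)^z=o(1).$$
This proves the claim.

**Routing.** Fix addresses that satisfy (6), and measure traffic in units of $2\alpha$. The admitted matrix $U$ has row and column sums at most 1, and each circuit has capacity $1/2$. During spraying each port holds at most 1 and sends at most $1/2$, so nothing is lost.

Fix a step $\tau$ and a prefix $a\in\{0,1\}^\tau$, and let
$$f_a(s)=\sum_{t:\ t_{\le\tau}=a}U(s,t).$$
Then $0\le f_a\le1$ and $\|f_a\|_1\le K$.

In step $\tau$, the circuit into the address with prefix $a$ and suffix $c$ is offered only traffic whose destination has prefix $a$. After spraying, this traffic was in the bucket whose bit $\tau$ is $1-a_\tau$ and whose later bits are $c$. Earlier losses only reduce the offered load, so that load is at most $(Qf_a)(B)$ for this bucket $B$. Different suffixes give different buckets.

By (6), the circuits into addresses with prefix $a$ discard at most $\|f_a\|_1/m^2$ in step $\tau$. For each step, $\sum_a\|f_a\|_1=\|U\|_1$. Summing over the $m$ steps bounds the total loss by $\|U\|_1/m$. ∎
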